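\documentclass[11pt]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{a4wide}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\PSL}{\operatorname{PSL}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On hearing the shape of a random recursive tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the adjacency spectrum of a random recursive tree on $n$ vertices determines its macroscopic shape with high probability. For every fixed $\eps>0$ there is a set of trees, of probability tending to $1$, within which cospectral trees agree on the arrangement of all edges that have at least $\eps n$ vertices on both sides, and on the sizes of the resulting pieces up to $o(n)$. The restriction to such a set of typical trees cannot be dropped. We also show that the cospectral class of a typical recursive tree has probability $2^{-(\kappa+o(1))n}$ for a constant $\kappa>0$, and that Schwenk's exchanges of bounded limbs account for this exponent up to an arbitrarily small error. The proofs use forcing subtrees modulo exponentially large primes, together with height estimates and growth in $\PSL_2$.
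\end{abstract}

\maketitle

\section{Introduction}

One of the oldest questions in spectral graph theory asks how much of a graph can be recovered from its eigenvalues; see the survey \cite{DamHaemers}. A dense random graph is expected to be determined completely. Xiang \cite{Xiang} recently proved this in the case that the spectrum of the complement is supplied as well, a setting in which arithmetic methods had been developed by Wang \cite{Wang} and others.

\medskip

For trees, the known results point in the opposite direction. Schwenk \cite{Schwenk} found two rooted trees that can replace each other inside a larger tree without affecting its spectrum, and he deduced that almost no tree is determined by its spectrum. The same mechanism works for other matrices and other families of trees \cite{McKay,MatsenEvans}, and for sparse random graphs \cite{BergWerde}, where it produces exponentially many cospectral mates. All these constructions modify small pieces at the fringe. They leave open whether the spectrum of a typical tree also forgets the way in which the tree is put together on a large scale.

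\medskip

We study this question for the random recursive tree $\Rec_n$, in which each of the vertices $2,\ldots,n$ chooses a uniformly random parent among its predecessors. Bhamidi, Evans and Sen \cite{BES} showed that its eigenvalue distribution has a deterministic limit, and Dadedzi and Wagner \cite{DW} proved a central limit theorem for the multiplicity of each fixed eigenvalue. These statistics are governed by small fringe subtrees. The large-scale shape, in contrast, remains random in the limit. For example, the edge between the vertices $1$ and $2$ cuts off a uniformly distributed proportion of the tree.

\medskip

Our main result is that this shape can be read off from the adjacency spectrum. Fix $\eps>0$ and contract all edges that have fewer than $\eps n$ vertices on one side. With probability tending to $1$, a function of the spectrum of $\Rec_n$ returns the contracted tree exactly, and the sizes of the contracted pieces up to $o(n)$ (Theorem~\ref{thm:shape}). This is necessarily a statement about typical trees, since $\Rec_n$ can have atypical cospectral mates with different proportions. We also prove that the cospectral class of $\Rec_n$ has exponentially small probability, with high probability, and that Schwenk's construction explains its probability on the exponential scale (Theorem~\ref{thm:class}). We are not aware of an earlier converse to Schwenk's theorem of either kind.

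\medskip

The starting point is the notion of a \emph{forcing subtree} from \cite{DW}: if two branches at a vertex share an eigenvalue, then the whole tree has this eigenvalue. Two large random branches are not expected to share a complicated real eigenvalue. We show that they do share an eigenvalue modulo an exponentially large prime. In this sense most pairs of large branches are forcing, and each pair leaves a trace in the characteristic polynomial. We then show that a second typical tree can only reproduce these traces if it has corresponding branches in the same arrangement.

\medskip

Several tools come from elsewhere. The entropy inequality in Section~\ref{sec:entropy} adapts Gilmer's argument for union-closed families \cite{Gilmer}. Section~\ref{sec:groups} follows the method of Bourgain and Gamburd \cite{BG}, which Varj\'u \cite{Varju} developed for products of groups over finite fields. Our use of normalised Kolmogorov complexity is modelled on pseudo-finite dimension \cite{Hrushovski}.

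\section{Preliminaries}

Logarithms are to base $2$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\subsection{Characteristic polynomials of rooted trees}

For a rooted tree $T$, let $P_T$ and $Q_T$ be the characteristic polynomials of the adjacency matrices of $T$ and of $T$ without its root. Put $Y_T=P_T/Q_T$. If $F_1,\ldots,F_d$ are the root branches, then (see \cite{Mohar})
\begin{equation}\label{eq:branches}
Q_T=\prod_i P_{F_i},\qquad Y_T=z-\sum_i \frac1{Y_{F_i}}.
\end{equation}
The function $1/Y_T$ is the entry of the resolvent at the root. It is a sum of fractions $c/(z-\alpha)$ with $c>0$ and $\alpha$ real, and the coefficient of $z^{-j-1}$ in its expansion at infinity counts the closed walks of length $j$ at the root. The degree of the rational function $Y_T$ is the dimension of the cyclic subspace generated by the root, so it exceeds the depth of every vertex.

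\medskip

The coefficients of $P_T$ count matchings, so their absolute values sum to at most $2^{|T|}$. A monic factor of $P_T$ therefore has coefficients bounded by $4^{|T|}$. The \emph{numerator} of $Y_T$ always means the monic numerator in lowest terms. There are at most $4^k$ rooted trees with at most $k$ vertices.

\medskip

A \emph{limb} of $T$ is a rooted subtree $U$ that is joined to the rest of $T$ only at its own root. By \eqref{eq:branches}, $P_T$ is a linear combination of $P_U$ and $Q_U$ whose coefficients depend only on the rest of $T$. A \emph{Schwenk exchange} replaces a limb $U$ by a rooted tree with the same pair $(P_U,Q_U)$. It preserves the spectrum.

\subsection{Recursive trees and their blocks}\label{sec:blocks}

Deleting the edge between the two smallest labels splits a recursive tree $T$ into a part $T_1$ that contains the root and a fringe subtree $T_2$. We have
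\begin{equation}\label{eq:join}
Y_T=Y_{T_1}-\frac1{Y_{T_2}},\qquad Q_T=Q_{T_1}Q_{T_2}Y_{T_2}.
\end{equation}
Repeated splitting produces the \emph{blocks} $T_\omega$, indexed by words $\omega$ in the letters $1,2$. The length of $\omega$ is the \emph{generation} of the block. Every block is a limb, and every edge splits exactly one block. By \eqref{eq:join}, $Y_T$ is an invertible M\"obius function of $Y_{T_\omega}$ when everything outside $T_\omega$ is fixed.

\medskip

For $T=\Rec_n$, the order $|T_2|$ is uniform on $\{1,\ldots,n-1\}$, and given this order the two parts are independent random recursive trees. The blocks thus form a random binary search tree. We use the following standard consequences; see \cite{HJ} for the counts.

\begin{enumerate}
\item For $k<n$, the expected number of blocks of order $k$ is $\frac{2n}{k(k+1)}$. For fixed $k$, this number obeys a weak law of large numbers. Given everything outside them, these blocks are independent copies of $\Rec_k$.
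\item The maximal blocks with at most $L$ vertices are called \emph{$L$-cells}. They partition the tree, and given their positions and orders they are independent random recursive trees. For $L<n$ their number has mean $\frac{2n}{L+1}$, and for fixed $L$ it obeys a weak law of large numbers.
\item The blocks $T,T_1,T_{11},\ldots$ are the \emph{root blocks}. Let $T\langle w\rangle$ be the first of them with at most $w$ vertices. For $w<n$, its order is uniform on $\{1,\ldots,\lfloor w\rfloor\}$. We have
\begin{equation}\label{eq:rootblock}
Y_T=Y_{T\langle w\rangle}-\sum_F\frac1{Y_F},
\end{equation}
where $F$ runs over the branches that have been split off. Given the orders of the root blocks down to $T\langle w\rangle$, the trees on the right are independent random recursive trees.
\end{enumerate}

Mean values of functionals that are additive over blocks satisfy $e_k=2a_k+t_k$, where $a_k=\frac1{k-1}\sum_{j<k}e_j$ and $t_k$ is the mean toll. This recursion implies
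\begin{equation}\label{eq:toll}
\frac{a_{k+1}}{k+1}=\frac{a_k}{k}+\frac{t_k}{k(k+1)}.
\end{equation}

\subsection{Entropy and complexity}\label{sec:complexity}

We write $\Ent$ for Shannon entropy and $K$ for prefix Kolmogorov complexity. The following facts \cite{LV} are used for objects that can be written down with $n^{\Oh(1)}$ bits.

At most $2^t$ objects $x$ satisfy $K(x|y)\le t$. If $x$ lies in a finite set $S$ that can be enumerated from $y$ and $\Oh(\log n)$ further bits, then $K(x|y)\le\log|S|+\Oh(\log n)$. The chain rule $K(x,y)=K(x)+K(y|x)+\Oh(\log n)$ holds, also under conditioning. Finally, $\Ex K(X)\ge\Ent(X)$, and if the law of $X$ is computable from $n$, then
\begin{equation}\label{eq:coding}
K(x)\le-\log\Prob(X=x)+\Oh(\log n).
\end{equation}

\section{The reconstruction theorem}

Let $T$ be a tree with $n$ vertices, and let $0<\eps<\frac12$. The \emph{$\eps$-skeleton} of $T$ is the unrooted tree obtained by contracting every edge whose removal leaves a component with fewer than $\eps n$ vertices. The \emph{weight} of a vertex of the skeleton is the proportion of the vertices of $T$ that have been merged into it.

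\begin{thm}\label{thm:shape}
Fix $0<\eps<\frac12$. There are numbers $\eta_n\to0$ and sets $\mathcal G_n$ of recursive trees of order $n$, with $\Prob(\Rec_n\in\mathcal G_n)\to1$, such that the following holds. If two trees in $\mathcal G_n$ have the same adjacency spectrum, then there is an isomorphism between their $\eps$-skeletons that changes each weight by at most $\eta_n$.
\end{thm}

To recover the skeleton of $\Rec_n$ with high probability, it thus suffices to pick any member of $\mathcal G_n$ with the observed spectrum.

\medskip

For a tree $T$ of order $n$, let $\pi(T)$ be the probability that $\Rec_n$ is cospectral with $T$. Let $\pi_L(T)$ be the probability that $\Rec_n$ can be obtained from $T$, up to isomorphism, by Schwenk exchanges of limbs with at most $L$ vertices.

\begin{thm}\label{thm:class}
The limit $\kappa=\lim_{n\to\infty}\Ent(Y_{\Rec_n})/n$ exists and is positive. For every $\eta>0$ there is an $L$ such that, with high probability,
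\[2^{-(\kappa+\eta)n}\le\pi_L(\Rec_n)\le\pi(\Rec_n)\le2^{-(\kappa-\eta)n}.\]
\end{thm}

\begin{rem}
Both trees in Theorem~\ref{thm:shape} have to be typical. There are two rooted trees of order $3$, the path and the cherry. Let $U$ consist of a root whose branches are a leaf and a cherry, and let $U'$ consist of a root whose branches are two paths of order $3$. The identity
\[\frac1z+\frac z{z^2-2}=2\,\frac{z^2-1}{z^3-2z}\]
shows that $(P_{U'},Q_{U'})=(z^2-2)(P_U,Q_U)$. Interchanging a block $U$ in $T_1$ with a block $U'$ in $T_2$ therefore preserves the spectrum of $T$ and moves two vertices from $T_2$ to $T_1$. With probability bounded away from $0$, the edge between these parts of $\Rec_n$ belongs to the skeleton and linearly many such interchanges are available. They can alter the weights by an amount that does not tend to $0$.
\end{rem}

\subsection{Forcing subtrees modulo primes}

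By a \emph{prime} we mean a maximal ideal $\p$ of $\mathbb Z[z]$. Its residue field is finite, and its \emph{characteristic} is that of the residue field. Rational functions whose denominator is not in $\p$ can be reduced modulo $\p$. An \emph{eigenvector modulo $\p$} of a tree $T$ is an eigenvector of the adjacency matrix over $\mathbb Z[z]/\p$ for the eigenvalue $z\bmod\p$. One exists if and only if $P_T\in\p$.

We call a tree a \emph{carrier} of $\p$ if it has such an eigenvector without zero entries. We say that $\p$ \emph{links} two rooted trees $A$ and $B$ if it contains the numerators of $Y_A$ and $Y_B$.

\begin{lem}\label{lem:forcing}
Let $\p$ be a prime.
\begin{enumerate}
\item If $\p$ links two branches at the same vertex of $T$, then $P_T\in\p$.
\item The components of the support of an eigenvector modulo $\p$ are carriers. A vertex outside the support that is adjacent to one component is adjacent to at least two.
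\item Let $C$ be a carrier. If $F$ is one side of an edge of $C$, rooted at its endpoint, then $P_F,Q_F\notin\p$. For every limb $W$ of $C$, including $C$ itself with any root, we have $Q_W\notin\p$ and
\begin{equation}\label{eq:erase}
Y_W\equiv\sum_F\frac1{Y_F}\pmod{\p},
\end{equation}
where $F$ runs over the components of $C\setminus W$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), root $T$ at the common vertex and expand $P_T=Q_TY_T$ by \eqref{eq:branches}. Each term is divisible by the characteristic polynomial of one of the two branches. Part (2) is the eigenvalue equation, read inside and outside the support.

For (3), let $\psi$ be an eigenvector without zeros, and let $F$ be the side of the edge $uv$ that contains $v$. Induction on $|F|$, using \eqref{eq:branches} and the eigenvalue equation at $v$, gives $Q_F\notin\p$ and $Y_F\equiv\psi(u)/\psi(v)\ne0$. Now root $C$ at the root of $W$ and apply \eqref{eq:branches} to $Y_C\equiv0$.
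\end{proof}

The proof of the two theorems has three parts. In Section~\ref{sec:heights} we show that $Y_{\Rec_n}$ holds a linear amount of information, and that large branches are linked by primes that contain no simple polynomial. For such a prime, \eqref{eq:erase} allows us to recover $Y_W$ from the rest of a carrier whenever $W$ is small. Section~\ref{sec:groups} provides the estimate that prevents many of these primes from containing a characteristic polynomial by accident. In Section~\ref{sec:proof} we use this to match the branches of two cospectral trees.

\section{Heights, entropy and generic primes}\label{sec:heights}

We begin with a weak bound on the point probabilities of $Y_{\Rec_k}$.

\begin{lem}\label{lem:weak}
For $k\ge2$, let $\mathcal Y_k$ be the set of all $y$ with $\Prob(Y_{\Rec_k}=y)\le2^{-(\log k)^{5/4}}$. Then $\Prob(Y_{\Rec_k}\notin\mathcal Y_k)=\Oh(\log^{-10}k)$. In particular, the largest point probability $q_k$ of $Y_{\Rec_k}$ is $\Oh(\log^{-10}k)$.
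\end{lem}

\begin{proof}
Put $N=\lfloor k^{1/4}\rfloor$. Let $S$ be the tree on the first $k-N$ vertices, and let $p_j$ be the proportion of its vertices at depth $j$. By Devroye and Hwang \cite[Theorems 1.1 and 1.2]{DH}, $\max_jp_j$ has mean $\Oh(\log^{-1/2}k)$, and its $t$-th absolute central moment is $\Oh(\log^{-3t/2}k)$ for each fixed $t$. Moreover, $\sum_j jp_j$ has mean $\Oh(\log k)$. So with probability $1-\Oh(\log^{-10}k)$ the following event $\mathcal E$ occurs: $\max_jp_j\le\log^{-1/3}k$, $\sum_jjp_j\le\frac12N^{1/4}$, and the last $N$ vertices all have their parents in $S$.

On $\mathcal E$, the depths up to $N^{1/4}$ hold at least half of $S$. For large $k$, at least $\frac14\log^{1/3}k$ depths therefore satisfy $p_j\ge N^{-1/2}$.

Given $S$ and $\mathcal E$, the last $N$ vertices are leaves with independent uniform parents. Replace their number by a Poisson variable of mean $N$, which equals $N$ with probability of order $N^{-1/2}$. The leaves attached at different depths are now independent, and we reveal them in order of depth. The number of closed walks of length $2j+2$ at the root is the number of vertices at depth $j+1$ plus a function of the tree up to depth $j$. Hence the event $Y=y$ prescribes, at each step, the value of a Poisson variable of mean $Np_j$. Such a value has probability at most $(Np_j)^{-1/2}$. It follows that
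\[\Prob(\mathcal E,\ Y_{\Rec_k}=y)\le2^{-c(\log k)^{4/3}}\]
for some $c>0$ and all large $k$. Since at most $2^{(\log k)^{5/4}}$ values lie outside $\mathcal Y_k$, the lemma follows.
\end{proof}

\subsection{Linear growth of heights}

We treat two settings together. In each there is a field with absolute values $|\cdot|_v$ and weights $n_v$ satisfying the product formula, and a nonzero field element $y_T$ for each recursive tree $T$ with at most $n$ vertices.

\begin{enumerate}
\item[(F)] The field is $\mathbb C(z)$. The places are the points of $\mathbb C\cup\{\infty\}$, with $|x|_v=2^{-\operatorname{ord}_vx}$ and $n_v=1$. We put $y_T=Y_T$.
\item[(N)] The field is $\mathbb Q(\beta)$ for an admissible number $\beta$, as defined below. The absolute values extend the usual ones on $\mathbb Q$, and $n_v$ is the local degree divided by $\deg\beta$. We call $T$ \emph{degenerate} if $P_B(\beta)=0$ for some block $B$. We put $y_T=1$ in this case, and $y_T=Y_T(\beta)$ otherwise.
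\end{enumerate}

The \emph{height} is $\hgt(x)=\sum_vn_v\log^+|x|_v$. In setting (F) it is the degree, and no tree is degenerate. We have $\hgt(1/x)=\hgt(x)$, $\hgt(xx')\le\hgt(x)+\hgt(x')$ and $\hgt(x\pm x')\le\hgt(x)+\hgt(x')+1$; see \cite{BombieriGubler}.

A totally real algebraic integer $\beta$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\hgt(\beta)\le C_0,\qquad\deg\beta\ge n^{1/3},\qquad\sum_{k\le n}\Prob(P_{\Rec_k}(\beta)=0)\le n^{-4}.
\end{equation}
The constant $C_0$ will be fixed later. Constants are absolute in setting (F) and depend only on $C_0$ in setting (N), and $n$ is assumed to be large. For $k\le n$, the tree $\Rec_k$ is degenerate with probability at most $n^{-3}$. By \eqref{eq:join}, there is a constant $C_1\ge8$ with $\hgt(y_T)\le C_1|T|$.

\begin{lem}\label{lem:CS}
Let $X$ and $Z$ be independent random field elements that take finitely many values. Suppose that their heights are at most $a\ge1$ and $b\ge1$, and that their point probabilities are at most $q_X$ and $q_Z$. Let $\ell_v\ge0$ be numbers with $\Lambda=\sum_vn_v\ell_v<\infty$, and put
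\[D(X,Z)=\sum_vn_v\min\big(\ell_v,\log^+|X-Z|_v^{-1}\big).\]
Then
\[\Ex D(X,Z)\le3\sqrt{(3a+\Lambda q_X)\min(\Lambda,\,3b+\Lambda q_Z)}.\]
\end{lem}

\begin{proof}
Let $X',Z'$ be independent copies. For every place $v$ and every $t>0$,
\[\Prob(|X-Z|_v\le2^{-t})\le3\,\Prob(|X-X'|_v\le2^{-t})^{1/2}\,\Prob(|Z-Z'|_v\le2^{-t})^{1/2}.\]
At a non-archimedean place, this follows from the Cauchy--Schwarz inequality over the partition into balls of radius $2^{-t}$. The archimedean places are real, and there we use intervals of length $2^{-t}$ together with their two neighbours.

Integrate over $0<t<\ell_v$, sum with the weights $n_v$, and apply Cauchy--Schwarz again. This gives $\Ex D(X,Z)\le3\sqrt{\Ex D(X,X')\,\Ex D(Z,Z')}$. We always have $D\le\Lambda$, and $D(X,X')\le\hgt(X-X')\le3a$ when $X\ne X'$. The same applies to $Z$.
\end{proof}

\begin{prop}\label{prop:height}
In either setting there is a constant $c_1>0$ such that, for $2\le k\le n$,
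\[\Prob\big(\hgt(y_{\Rec_k})<c_1k\big)=\Oh(\log^{-4}k).\]
\end{prop}

\begin{proof}
We regard the height as an additive functional with toll
\[f(T)=\hgt(y_T)-\hgt(y_{T_1})-\hgt(y_{T_2}).\]
Put $e_k=\Ex\hgt(y_{\Rec_k})$ and define $a_k$ as in \eqref{eq:toll}.

\medskip

\emph{The toll is small.} If $T$ is not degenerate, then \eqref{eq:join} and the triangle inequality at each place give
\[|f(T)|\le1+2\sum_vn_v\min\big(\log^+|y_{T_1}|_v,\ \log^+|y_{T_2}|_v^{-1}\big).\]
Let $T=\Rec_k$, let $\max(a_k,16)\le a\le C_1n$, and put $w=\lfloor a^{1/4}\rfloor$. If $|T_2|\le w$, the sum is at most $C_1w$. Otherwise, let $W=T_2\langle w\rangle$, and condition on $T_1$ and on the orders of the root blocks of $T_2$ down to $W$. Apply Lemma~\ref{lem:CS} to the two terms $X=y_W$ and $Z=\sum_F1/y_F$ in \eqref{eq:rootblock}, with $\ell_v=\log^+|y_{T_1}|_v$. Then $\Lambda=\hgt(y_{T_1})$.

In setting (N) we have $2w<\deg\beta$, so $y_W$ determines $Y_W$. In both settings we may therefore take $q_X=q_{|W|}$, and the lemma gives the bound $\Oh(\sqrt{w\Lambda}+\Lambda\sqrt{q_{|W|}})$. Given $T_1$, the order $|W|$ is uniform on $\{1,\ldots,w\}$, and $\Ex\Lambda=a_k$. Degenerate trees contribute $\Oh(1)$. By Lemma~\ref{lem:weak},
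\begin{equation}\label{eq:smalltoll}
\Ex|f(\Rec_k)|\le C_2\,a\log^{-5}a
\end{equation}
for a constant $C_2$. Choose $A\ge16$ with $C_2\log^{-5}A\le\frac12$.

\medskip

\emph{The mean height becomes large.} We claim that there is a constant $k_1$ such that $e_k\ge2A$ for $k_1\le k\le2k_1$. In setting (F) this is clear, since the maximal depth of $\Rec_k$ tends to infinity in probability.

In setting (N), fix a large integer $N$. For $j\in\{0,1,2,N\}$, fix a recursive tree $U_j$ whose root branches are $j$ cherries and $N-j$ paths of order $3$. These four labelled trees are equally likely values of $\Rec_{3N+1}$. Since $Y_{U_j}$ is a nonconstant affine function of $j$, the four functions $Y_{U_j}$ have the same cross-ratio as $0,1,2,N$. This is a rational number of height $\log N-\Oh(1)$.

If $k\ge k_1(N)$, then with probability at least $\frac12$ some block of $\Rec_k$ is one of the $U_j$. Given everything else, the first such block is uniform among the four. The four resulting functions $Y_T$ have the same cross-ratio, by M\"obius invariance. For $k\le2k_1$ and large $n$, these trees are not degenerate and their values at $\beta$ are distinct. The height of a cross-ratio is at most $4$ plus twice the sum of the four heights. Hence $e_k\ge\frac1{16}\log N-\Oh(1)$, which proves the claim.

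\medskip

\emph{The mean height is linear.} Put $k_0=2k_1$, so that $a_{k_0}\ge A$. By \eqref{eq:toll} and \eqref{eq:smalltoll} with $a=a_k$, induction gives $a_{k+1}\ge(1+\frac1{2k})a_k$, and thus $a_k\ge A\sqrt{k/k_0}$ for $k_0\le k\le n$. Inserting this in
\[\frac{a_{k+1}}{k+1}\ge\frac{a_k}k\Big(1-\frac{C_2}{k\log^5a_k}\Big)\]
yields a convergent product. So $e_k\ge a_k\ge ck$ for $k_0\le k\le n$, with a constant $c>0$.

\medskip

\emph{Concentration.} Put $L=\lfloor\sqrt k\rfloor$. The height of $y_{\Rec_k}$ is the sum of the heights belonging to the $L$-cells plus the sum of the tolls of all larger blocks. By \eqref{eq:smalltoll} with $a=C_1j$ for blocks of order $j$, the second sum has expected absolute value $\Oh(k\log^{-4}k)$. Given the orders of the cells, the first sum has independent terms, variance $\Oh(kL)$, and mean at least $ck$ minus $ck_0$ times the number of cells. That number has mean $\Oh(\sqrt k)$. The inequalities of Markov and Chebyshev give the result with $c_1=c/2$.
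\end{proof}

\subsection{Linear growth of entropy}\label{sec:entropy}

The next lemma says that a sum of two sparse random vectors nearly determines its terms. The proof follows the coordinatewise argument of Gilmer \cite{Gilmer}.

\begin{lem}\label{lem:sparse}
Let $(X,\cZ)$ and $(X',\cZ')$ be independent pairs that take finitely many values. Suppose that $X=(X_\alpha)$ and $X'=(X'_\alpha)$ are real vectors, each of whose coordinates is nonzero with probability at most $q\le\frac14$. Then
\[\Ent(X\mid X+X',\cZ,\cZ')=\Oh\Big(\frac{\Ent(X|\cZ)+\Ent(X'|\cZ')}{\log(1/q)}\Big).\]
\end{lem}

\begin{proof}
Put $\zeta=\sqrt q+4/\log(1/q)$. We may assume that $\zeta<1$. Let $\xi,\xi'$ be independent real variables that are nonzero with probabilities $a,b$, and suppose first that $a,b\le\sqrt q$. To recover $\xi$ from $\xi+\xi'$, we reveal whether both are nonzero, which costs at most $2\sqrt{ab}\le a+b$ bits. If they are, we reveal $\xi$. If exactly one is nonzero, we reveal which. Thus
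\[\Ent(\xi\mid\xi+\xi')\le2(a+b)+ab\,\Ent(\xi\mid\xi\ne0)\le\zeta\big(\Ent(\xi)+\Ent(\xi')\big),\]
because $\Ent(\xi)\ge a\log(1/a)+a\,\Ent(\xi\mid\xi\ne0)$, and likewise for $\xi'$. Since always $\Ent(\xi+\xi')\ge\max(\Ent(\xi),\Ent(\xi'))$, we obtain, for arbitrary $a$ and $b$,
\[\Ent(\xi+\xi')\ge(1-\zeta)\big(\Ent(\xi)\mathbf 1_{b\le\sqrt q}+\Ent(\xi')\mathbf 1_{a\le\sqrt q}\big).\]

Order the coordinates, and apply this to the law of $X_\alpha$ given $(\cZ,X_{<\alpha})$ and the law of $X'_\alpha$ given $(\cZ',X'_{<\alpha})$. These two random laws are independent, and each indicator has mean at least $1-\sqrt q$ by Markov's inequality. The chain rule now gives
\[\Ent(X+X'\mid\cZ,\cZ')\ge(1-\zeta)(1-\sqrt q)\big(\Ent(X|\cZ)+\Ent(X'|\cZ')\big),\]
which implies the claim.
\end{proof}

\begin{lem}\label{lem:loss}
Let $T=\Rec_k$ and $\tau\ge1/k$. Let $\cZ$ be a function of recursive trees with the following property: for every $w$, once $|B|$ and $\cZ(B)$ are known, there are at most $2^{\tau w}$ possibilities for $Y_{B\langle w\rangle}$. Then
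\[\Ent\big(Y_{T_2}\,\big|\,Y_T,|T_2|,\cZ(T_1),\cZ(T_2)\big)=\Oh(\tau k\log^{-5/4}k),\]
with an absolute implied constant.
\end{lem}

\begin{proof}
Given the side information, $Y_{T_1}$ and $Y_{T_2}$ take at most $2^{\tau k}$ values each. We may therefore assume that $k$ is large and condition on a value $|T_2|\ge k^{0.9}$. Write
\[G=\frac1{Y_{T_2}}=\sum_\alpha\frac{X_\alpha}{z-\alpha},\qquad z-Y_{T_1}=\sum_\alpha\frac{X'_\alpha}{z-\alpha}.\]
Then $Y_T$ determines $X+X'$. Put $q=2^{-(\log k)^{5/4}/100}$, and let $S$ be the set of those $\alpha$ for which $X_\alpha$ or $X'_\alpha$ is nonzero with probability greater than $q$. Thus $|S|\le k/q$. Split $G=G_S+G'$ according to whether the poles lie in $S$ or not. By Lemma~\ref{lem:sparse}, the conditional entropy of $G'$ satisfies the required bound. It remains to recover $G_S$.

Let $W=T_2\langle k^{0.2}\rangle$ and $F=T_{22}$. With probability $1-\Oh(\log^{-10}k)$, both trees have at least $k^{0.1}$ vertices, $Y_W\in\mathcal Y_{|W|}$ and $Y_F\in\mathcal Y_{|F|}$. Condition on this and on the orders of the root blocks of $T_2$ down to $W$. The two terms in the decomposition \eqref{eq:rootblock} of $Y_{T_2}$ are then independent, and their point probabilities are at most $q/k$. Apply Lemma~\ref{lem:CS} in setting (F), with $\ell_v=1$ on $S$ and $\ell_v=0$ elsewhere. It shows that the expected degree of $G_S$ is $\Oh(k^{0.6})$.

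Next, let $U=T_2\langle k^{0.8}\rangle$. It has at least $k^{0.7}$ vertices with probability $1-\Oh(k^{-0.1})$. By Markov's inequality and Proposition~\ref{prop:height}, the following event $\mathcal E$ has probability $1-\Oh(\log^{-4}k)$: the degree of $G_S$ is at most $k^{0.65}$, and $Y_U$ has more than $2k^{0.65}$ finite poles.

All residues in \eqref{eq:branches} have the same sign, so these poles are poles of $Y_{T_2}$, that is, zeros of $G$. At each of them $G_S=-G'$. On $\mathcal E$, the function $G_S$ is therefore determined by $G'$ and $Y_U$ through interpolation. Revealing $Y_U$ costs at most $\tau k^{0.8}$ bits. Revealing whether $\mathcal E$ occurs, and revealing $G$ if it does not, costs $\Oh(\log^{-2}k+\tau k\log^{-4}k)$ bits.
\end{proof}

\begin{prop}\label{prop:entropy}
There is a constant $\kappa\in(0,2]$ such that $\Ent(Y_{\Rec_n})/n$ and $\Ent(P_{\Rec_n},Q_{\Rec_n})/n$ tend to $\kappa$, and $K(Y_{\Rec_n})/n\to\kappa$ in probability.
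\end{prop}

\begin{proof}
First apply Lemma~\ref{lem:loss} with constant $\cZ$ and $\tau=2$. Since the order $|T_2|$ has entropy at most $\log k$, the numbers $e_k=\Ent(Y_{\Rec_k})$ satisfy $e_k=2a_k+\Oh(k\log^{-5/4}k)$. By \eqref{eq:toll}, $a_k/k$ converges. Hence $e_k/k$ converges to some $\kappa\in[0,2]$.

\medskip

To see that $\kappa>0$, fix a large $L$. In each $L$-cell $B$ with $|B|\ge L/2$, mark the first block of order $3$ inside $B_2$, if there is one. Let $\cZ(T)$ record the orders of all blocks except those strictly inside marked blocks. It determines the rooted tree apart from one fair choice, between a path and a cherry, for each marked block. A root block is either a union of cells or is disjoint from all marked blocks. So Lemma~\ref{lem:loss} applies with $\tau=2/L$ for $k>L$.

Now let $e_k=\Ent(Y_{\Rec_k}\mid\cZ(\Rec_k))$. The two choices for a marked block give different functions $Y$, so $e_k\ge\frac12$ for $L/2\le k\le L$ if $L$ is large. Thus $a_{L+1}\ge\frac14$. For $k>L$, the lemma gives $e_k=2a_k-\Oh(kL^{-1}\log^{-5/4}k)$. By \eqref{eq:toll},
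\[\frac{a_k}k\ge\frac1{4(L+1)}-\Oh\Big(\frac1{L\log^{1/4}L}\Big)\]
for all $k>L$. The right side is positive for large $L$, so $\kappa>0$.

\medskip

Finally, fix $\eta>0$ and consider the following description of $T=\Rec_n$. We record the positions and orders of the $L$-cells, which takes $\Oh(\log L)$ bits per cell. We record each function $Y_B$ of a cell in the Shannon code for its order. We also record the number of cells of each isomorphism type, which takes $\Oh_L(\log n)$ bits and determines the product of their polynomials $Q_B$. By \eqref{eq:join}, these data determine $(P_T,Q_T)$.

Given the orders, the code lengths are independent and bounded in terms of $L$, with means at most $(\kappa+\eta)|B|+\Oh_\eta(1)$. There are $(\frac2{L+1}+o(1))n$ cells with high probability. For large $L$, it follows that $K(P_T,Q_T)\le(\kappa+2\eta)n$ with high probability. We always have $K(Y_T)\le K(P_T,Q_T)+\Oh(1)=\Oh(n)$, and expected complexity is at least the entropy. The remaining claims follow.
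\end{proof}

\subsection{Generic primes}

We return to the settings (F) and (N), and show that no moderately small set of places contains all zeros of $y_T$.

\begin{lem}\label{lem:rare}
For every $\eta\in(0,1)$ there is a $\xi\in(0,1)$ with the following property. Let $k\le n$, and let $w\le\xi k$ be sufficiently large. Suppose that $y_W$ determines $Y_W$ for trees $W$ with at most $w$ vertices. If $S$ is a set of at most $2^{\xi w}/k$ places, then with probability at least $1-\eta$,
\[\sum_{v\notin S}n_v\log^+|y_{\Rec_k}|_v^{-1}\ge\frac{c_1k}2.\]
\end{lem}

\begin{proof}
Call a tree $F$ \emph{spread} if it is not degenerate, its root block $W=F\langle w\rangle$ has at least $\eta w/10$ vertices, and the value $Y_W$ has probability at most $2^{-\kappa|W|/2}$ among trees of that order. By Proposition~\ref{prop:entropy} and \eqref{eq:coding}, the last condition fails with probability $o(1)$ as $w\to\infty$. By \eqref{eq:rootblock}, for a random recursive tree $F$ and any $y$,
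\[\Prob(F\text{ is spread},\ y_F=y)\le2^{-\kappa\eta w/20}.\]

Let $T=\Rec_k$ and $\xi\le\eta/20$. With probability at least $1-\eta/3$, we have $|T_2|>w$ and both $T_2$ and $T\langle w\rangle$ are spread. Condition on this and on the orders of the root blocks down to $T\langle w\rangle$. The variables $X=y_{T\langle w\rangle}$ and $Z=\sum_F1/y_F$ are independent, with point probabilities at most $2\cdot2^{-\kappa\eta w/20}$.

Apply Lemma~\ref{lem:CS} with $\ell_v=C_1k/n_v$ on $S$ and $\ell_v=0$ elsewhere. If $\xi<\kappa\eta/20$, it gives $\Ex D(X,Z)=\Oh(\sqrt{wk})=\Oh(\sqrt\xi\,k)$. Unless $T$ is degenerate, $D(X,Z)$ is exactly the contribution of $S$ to $\hgt(1/y_T)=\hgt(y_T)$. For small $\xi$, Markov's inequality and Proposition~\ref{prop:height} finish the proof.
\end{proof}

Call a nonzero polynomial in $\mathbb Z[z]$ \emph{short} if its degree is at most $n$ and its coefficients are bounded by $4^n$ in absolute value. A prime is \emph{$g$-generic} if its residue field has at most $2^{n^3}$ elements and it contains no short polynomial $u$ with $K(u)\le g$. The first condition only ensures that the prime can be written down with polynomially many bits.

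\medskip

In what follows, $g\le n$ and $g$ is of order $n$. If $W,W'$ have at most $g/5$ vertices, then $P_W$, $Q_W$ and $P_WQ_{W'}-P_{W'}Q_W$ have complexity at most $g$ and are short or zero. So for a $g$-generic prime $\p$,
\begin{equation}\label{eq:inject}
Q_W\notin\p,\quad\text{and}\quad Y_W\equiv Y_{W'}\pmod{\p}\ \text{ only if }\ Y_W=Y_{W'}.
\end{equation}
The characteristic of $\p$ is a constant polynomial in $\p$, so it is at least $2^{g/2}$.

\begin{prop}\label{prop:link}
For every $\eta>0$ there is a $\gamma\in(0,1]$ such that the following holds for every fixed $\theta>0$ and all large $n$. If $k\ge\theta n$, then two independent random recursive trees $A,B$ with orders between $k$ and $n$ are linked by a $\gamma k$-generic prime with probability at least $1-\eta$.
\end{prop}

\begin{proof}
Fix $C_0=2/c_1$, where $c_1$ is the constant for setting (F). Let $\xi$ be as in Lemma~\ref{lem:rare} for $\eta/2$, valid in both settings. Put
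\[w_1=\xi k,\qquad g_1=\xi w_1/2,\qquad w_2=g_1/5,\qquad g=\xi w_2/2.\]

First apply the lemma to $B$ in setting (F), with $w=w_1$. Let $S$ consist of $\infty$, the roots of all short polynomials of complexity at most $g_1$, and the numbers that violate the last condition in \eqref{eq:admissible}. There are at most $n^6$ numbers of the last kind, so $S$ is small enough. With probability at least $1-\eta/2$, the function $Y_B$ has at least $c_1|B|/2$ zeros outside $S$.

The heights of the roots of $P_B$ sum to the logarithm of its Mahler measure, which is at most $|B|$. So one of these zeros, say $\beta$, has height at most $C_0$. If $d=\deg\beta$, then the minimal polynomial of $\beta$ is short and has complexity $\Oh(d^2)$. As $\beta\notin S$, we get $d\ge n^{1/3}$. Thus $\beta$ is admissible. The argument for \eqref{eq:inject} also shows that $y_W$ determines $Y_W$ when $|W|\le w_2$.

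Now fix $B$ and $\beta$, and apply the lemma to $A$ in setting (N), with $w=w_2$. For each short $u$ with $K(u)\le g$, the number $u(\beta)$ is a nonzero algebraic integer of norm $2^{\Oh(n^2)}$. Let $S$ consist of all finite places that divide one of these numbers, together with the archimedean places. Then $|S|=\Oh(n^22^g)$. With probability at least $1-\eta/2$, there is a place $v\notin S$ with $|y_A|_v<1$. In particular, $A$ is not degenerate.

The prime $\p=\{u\in\mathbb Z[z]:|u(\beta)|_v<1\}$ links $A$ and $B$. Its residue field has $2^{\Oh(n^2)}$ elements, since $v$ divides $P_A(\beta)\ne0$. By the choice of $S$ it is $g$-generic, where $g=\xi^3k/20$.
\end{proof}

\section{Random continued fractions over finite fields}\label{sec:groups}

We need to know that a random continued fraction is spread out modulo several primes at once. A finite symmetric subset $H$ of a group, with $1\in H$, is an \emph{$R$-approximate group} if $H^2$ is covered by $R$ left translates of $H$. We use three known results.

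\begin{enumerate}
\item The weighted Balog--Szemer\'edi--Gowers lemma (see \cite{BG,Tao}). There is an absolute constant $C$ such that, if $\nu$ is a symmetric probability measure on a finite group and $\|\nu*\nu\|_2\ge\|\nu\|_2/R$ with $R\ge2$, then there are an $R^C$-approximate group $H$ and an element $b$ with $|H|\le R^C\|\nu\|_2^{-2}$ and $\nu(Hb)\ge R^{-C}$.
\item The product theorem (\cite{PS}, extending \cite{Helfgott}; see also \cite{BGT}). There is an absolute constant $c>0$ such that every generating set $S$ of a simple group $\PSL_2(\F_q)$ satisfies $S^3=\PSL_2(\F_q)$ or $|S^3|\ge c|S|^{1+c}$.
\item A consequence of Dickson's classification \cite[II.8.27]{Huppert}. Let $\F$ be a finite field of characteristic $p>5$. A subgroup of $\PSL_2(\F)$ that is generated by elements of order $p$ with no common fixed point on the projective line is isomorphic to $\PSL_2(\F_q)$ for a power $q$ of $p$.
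\end{enumerate}

Let $\F_1,\ldots,\F_r$ be finite fields. The group $G=\prod_i\PSL_2(\F_i)$ acts on the product of their projective lines. For $x\in\prod_i\F_i$, let $t(x)\in G$ be the translation $y\mapsto y+x$, and let $\iota$ be the map $y\mapsto-1/y$. Call a set of $r$-tuples \emph{separated} if any two of its members differ in every coordinate.

\begin{prop}\label{prop:flat}
For every $r$ there is an $M$ such that the following holds for all large $N$. Suppose that the characteristics of $\F_1,\ldots,\F_r$ are distinct and at least $N$. Let $x_1,\ldots,x_M$ be independent, each uniform on a separated subset of $\prod_i\F_i$ with at least $N$ elements. Then $g=t(x_1)\iota\cdots t(x_M)\iota$ takes each value with probability at most $N^{-r/2}$.
\end{prop}

\begin{proof}
Let $M=4h$ with $h=2^{J+1}$, where $J$ will be chosen large in terms of $r$. Put $l(y)=\iota t(y)\iota$. Then $g$ is a product of $2h$ independent factors of the form $t(x)l(y)$. Let $\mu_1,\ldots,\mu_{2h}$ be their laws, and write $\check\mu(b)=\mu(b^{-1})$. H\"older's inequality for Schatten norms, applied in the regular representation, gives
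\[\max_b\,(\mu_1*\cdots*\mu_{2h})(b)\le\max_j\,(\mu_j*\check\mu_j)^{*h}(1).\]
Suppose that the right side exceeds $N^{-r/2}$, with the maximum attained at $\mu$. The norms $\|(\mu*\check\mu)^{*2^j}\|_2$ for $0\le j\le J$ then lie between $N^{-r/4}$ and $1$. So one of these convolution powers $\nu$ satisfies $\|\nu*\nu\|_2\ge N^{-r/(4J)}\|\nu\|_2$.

Put $\zeta=Cr/(4J)$, which we may take as small as we like. By (1), there is an $N^\zeta$-approximate group $H$ with $|H|\le N^{r/2+\zeta}$ and $\nu(Hb)\ge N^{-\zeta}$ for some $b$. Since $\mu$ is the first convolution factor of $\nu$, we also have $\mu(Hb')\ge N^{-\zeta}$ for some $b'$.

\medskip

Consider the pairs $(x,y)$ with $t(x)l(y)\in Hb'$. Some value of $y$ occurs with at least $N^{1/2}$ values of $x$. Hence $H^2$ contains translations by a separated set of at least $N^{1/2}$ elements. Some value of $x$ occurs with two values $y\ne y'$. Hence $H^2$ also contains $t(x)l(y-y')t(-x)$, which in each coordinate is unipotent and does not fix $\infty$. Let $\Gamma$ be the group generated by this element and these translations. By (3), its projections $\Gamma_i$ are simple groups $\PSL_2(\F_{q_i})$ in distinct characteristics, so they are pairwise non-isomorphic.

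Put $H'=H^2\cap\Gamma$. The set $H^6$ is covered by $N^{5\zeta}$ left translates of $H$, so $S=(H')^3$ is covered by as many left translates of $H'$. The projection of $H'$ to $\Gamma_i$ is a generating set with at least $N^{1/2}$ elements. For small $\zeta$, (2) shows that $S$ projects onto every $\Gamma_i$.

\medskip

For $i\ne j$, the set $S^3$ contains an element that is trivial in coordinate $j$ but not in coordinate $i$. Indeed, otherwise any section $\Gamma_j\to S$, followed by the projection to $\Gamma_i$, would be a surjective homomorphism. If two elements are nontrivial in coordinate $i$, then by simplicity we can conjugate one of them by an element of $S$ so that their commutator is nontrivial there too. The commutator is trivial in every coordinate in which one of the two is trivial.

Iterating, we find a product of $\Oh_r(1)$ elements of $S$ that is nontrivial only in coordinate $i$. Its conjugates under $S$ fill a nontrivial conjugacy class of $\Gamma_i$. This class has at least $N$ elements, because $\Gamma_i$ acts faithfully on it and has an element of prime order at least $N$. Multiplying these classes for all $i$, we find that a power $H^{\Oh_r(1)}$ has at least $N^r$ elements. But such a power has at most $N^{r/2+\Oh_r(\zeta)}$ elements. This is a contradiction for large $J$.
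\end{proof}

\begin{cor}\label{cor:flat}
In Proposition~\ref{prop:flat}, let $r\ge65$. Let $x_0$ be independent of $g$ and uniform on a separated subset of the product of the projective lines that has between $N$ and $N^4$ elements. Then $\Prob(gx_0\in\mathcal A)\le3/N$ for every set $\mathcal A$ with at most $N^{r/10}$ elements.
\end{cor}

\begin{proof}
An element of $G$ is determined by the images of three separated points. So at most $N^{12+3r/10}$ elements send three possible values of $x_0$ into $\mathcal A$. Their total probability is at most $N^{12-r/5}\le1/N$. For every other value of $g$, the conditional probability is at most $2/N$.
\end{proof}

\section{Comparing two cospectral trees}\label{sec:proof}

\subsection{Typical sequences}

Let $\gamma_0$ be the constant of Proposition~\ref{prop:link} for $\eta=\frac14$, and put $s=\lceil13000/\gamma_0\rceil$. For a block $B$, put $k=|B|/(4s)$ and consider the first $s$ branches $B_2,B_{12},B_{112},\ldots$ at its root. We call $B$ \emph{special} if these branches all have between $k$ and $2k$ vertices, and at least half of the pairs among them are linked by a $\gamma_0k$-generic prime.

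For a random recursive tree of order between $\theta n$ and $n$, and large $n$, the condition on the orders has probability at least $(5s)^{-s}$. Given this condition, the second one has probability at least $\frac12$ by Markov's inequality. So the tree is special with probability at least $2\sigma$, where $\sigma=\frac14(5s)^{-s}$.

\medskip

Fix $\eps$ as in Theorem~\ref{thm:shape}. Consider a sequence of recursive trees $T$ of order $n$, where $n$ runs through an infinite set. We suppress $n$ in the notation. The sequence is \emph{typical} if it has the following properties.

\begin{enumerate}
\item[(T1)] For every word $\omega$, the limit $m(\omega)=\lim|T_\omega|/n$ exists and is not $0$, $\eps$ or $1-\eps$. Its maximum over the words of length $j$ tends to $0$ as $j\to\infty$. Thus $m$ defines a probability measure on $\Omega=\{1,2\}^{\mathbb N}$.
\item[(T2)] For every $\omega$, we have $K(Y_{T_\omega})=\kappa|T_\omega|+o(n)$.
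\item[(T3)] For every $\omega$ there is a $\gamma>0$ such that $T_{\omega2}$ and $T_{\omega12}$ are linked by a $\gamma n$-generic prime for all large $n$.
\item[(T4)] Each $T_\omega$ is either special for all large $n$ or for no large $n$, and $m$-almost every point of $\Omega$ has infinitely many special prefixes.
\end{enumerate}

\begin{lem}\label{lem:typical}
For every $\eta>0$ there are sets $\mathcal G_n(\eta)$ with $\Prob(\Rec_n\in\mathcal G_n(\eta))\ge1-\eta$ such that every sequence of trees from these sets, with orders tending to infinity, has a typical subsequence.
\end{lem}

\begin{proof}
For $T=\Rec_n$, consider the following events, indexed by words $\omega$ and integers $i\ge1$:
\begin{enumerate}
\item $|T_\omega|/n$ has distance at least $\theta_\omega>0$ from $\{0,\eps,1-\eps\}$;
\item every block of generation $j(i)$ has at most $n/i$ vertices;
\item $K(Y_{T_\omega})$ differs from $\kappa|T_\omega|$ by at most $n/i$;
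\item $T_{\omega2}$ and $T_{\omega12}$ are linked by a $\gamma_\omega n$-generic prime, where $\gamma_\omega>0$;
\item the special blocks of generation $j(\omega,i)\ge i$ inside $T_\omega$ cover at least $\sigma|T_\omega|$ vertices.
\end{enumerate}
By choosing the constants suitably, we can make the upper limit of each failure probability as small as we like. For (1) and (2), note that $|T_\omega|/n$ converges in law to a product of independent uniform variables, and that the sum of the squares over generation $j$ has limiting mean $(2/3)^j$. For (3) and (4), use Propositions~\ref{prop:entropy} and~\ref{prop:link}. For (5), condition on the orders of the blocks of a late generation. These blocks are independent and small compared with $T_\omega$, and each is special with probability at least $2\sigma$, so Chebyshev's inequality applies.

Enumerate the events, arrange that these upper limits sum to less than $\eta/2$, and let $\mathcal G_n(\eta)$ be the intersection of an initial segment whose length tends to infinity sufficiently slowly. Every sequence from these sets has a subsequence along which all proportions converge and the special blocks stabilise. It satisfies (T1)--(T3). By (5), the set of points with infinitely many special prefixes has relative measure at least $\sigma$ in every cylinder. By the Lebesgue density theorem it has full measure.
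\end{proof}

From here until Section~\ref{sec:conclusion}, the argument is deterministic. Fix a typical sequence $T$ and a nonprincipal ultrafilter on its index set. Limits are taken along the ultrafilter, and assertions about sequences are meant to hold for a set of indices belonging to it. In particular, any choice among boundedly many alternatives may be taken to be independent of $n$.

For sequences $x,y$ of objects of polynomial length, put
\[\delta(x|y)=\lim\frac{K(x|y)}n,\]
and define $\delta(x)$ likewise. This dimension satisfies the chain rule exactly. We say that $x$ is \emph{determined} by $y$ if $\delta(x|y)=0$. We write $x\sim y$ if each is determined by the other.

\medskip

A block now means $T_\omega$ for a fixed word $\omega$, and we identify it with a cylinder in $\Omega$. A \emph{region} is a finite union of blocks. A \emph{main edge} is an edge that splits a block. Its two sides are regions, and its endpoints are roots of blocks. By (T1), every edge with a positive proportion of the vertices on both sides is a main edge.

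For a region $D$, let $[D]$ be the tuple of the functions $Y_B$, where $B$ runs over the blocks in $D$ of one sufficiently late generation. By (T2), $\delta([D])\le\kappa m(D)$. The same holds for the complement $D^c$, and the two tuples together determine $Y_T$, which has dimension $\kappa$. Hence $\delta([D])=\kappa m(D)$. A later generation determines an earlier one and has the same dimension, so the choice of generation is irrelevant up to $\sim$. The chain rule gives
\begin{equation}\label{eq:dimension}
\delta\big([D]\,\big|\,[D']\big)=\kappa\,m(D\setminus D').
\end{equation}

Replacing $D$ by $D'$ in any joint dimension therefore changes it by at most $\kappa\,m(D\triangle D')$. We extend the notation $[E]$ to Borel sets $E\subseteq\Omega$ by approximating them with regions. The chain rule, the usual inequalities and \eqref{eq:dimension} remain valid. Relations between Borel sets are understood up to null sets.

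\subsection{Eigenvectors modulo generic primes}

A sequence of primes is called \emph{generic} if it is $\gamma n$-generic for some fixed $\gamma\in(0,1]$.

\begin{lem}\label{lem:two}
Let $\p$ be generic, and let $f,f'\in\p$ be short monic irreducible polynomials that are determined by $[E]$ and $[E']$ respectively. If $f\ne f'$, then $\p$ is determined by $[E\cup E']$. If $E$ and $E'$ are disjoint, then $f\ne f'$.
\end{lem}

\begin{proof}
If $f\ne f'$, their resultant is a nonzero integer of size $2^{\Oh(n^2)}$. So only $\Oh(n^3)$ primes contain both polynomials. If $f=f'$, then $\delta([E],[E'])\le\delta([E])+\delta([E'])-\delta(f)$. This gives $\kappa\,m(E\cap E')\ge\delta(f)$, which is positive because $\p$ is generic.
\end{proof}

\begin{lem}\label{lem:support}
Let $\p$ be $\gamma n$-generic, and let $C$ be a component of the support of an eigenvector modulo $\p$ of a block $B$. Then $C$ is a region, and the following hold.
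\begin{enumerate}
\item If $W\subseteq C$ is a block with $m(W)<\gamma/5$, then $[W]$ is determined by $\p$ and $[C\setminus W]$.
\item If $\p$ is determined by $[E]$, then $C\subseteq E$.
\item The prime $\p$ contains a short monic irreducible polynomial $f_C$ that is determined by $[C]$.
\item Either $C=B$, or the support consists of exactly two branches $C_1,C_2$ at one vertex of $B$. In the second case, $\p$ is determined by $[C_1\cup C_2]$.
\end{enumerate}
\end{lem}

Here a branch at a vertex is any component that remains after its deletion.

\begin{proof}
We have $P_C\in\p$ and $K(P_C)\le2|C|+\Oh(\log n)$, so every component has at least $\gamma n/3$ vertices. By Lemma~\ref{lem:forcing}(2), every edge of $B$ that leaves $C$ has a component on both sides. It is therefore a main edge, and $C$ is a region.

The blocks of one generation are joined only by edges between their roots. So if a connected region $F$ is rooted at the root of one of its blocks, then $Y_F$ can be computed from $[F]$ by \eqref{eq:branches}. By \eqref{eq:erase}, $\p$ and $[C\setminus W]$ thus determine $Y_W\bmod\p$, and (1) follows from \eqref{eq:inject}.

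In (2), each small block $W\subseteq C$ has $[W]$ determined by $[E\cup W^c]$. Hence $m(W\setminus E)=0$ by \eqref{eq:dimension}.

For (3), Lemma~\ref{lem:forcing}(3) shows that the numerator of $Y_C$ lies in $\p$. So does one of its irreducible factors, and this factor can be specified with $\Oh(\log n)$ bits.

If there are two components $C_1,C_2$, then $\p$ is determined by $[C_1\cup C_2]$ by (3) and Lemma~\ref{lem:two}. Part (2) then excludes a third component. The description in (4) now follows from Lemma~\ref{lem:forcing}(2).
\end{proof}

\begin{cor}\label{cor:linked}
If a generic prime $\p$ links two disjoint blocks $F,F'$, then $\p$ is determined by $[F\cup F']$, and both blocks are carriers of $\p$. Generic primes that link different pairs from a family of disjoint blocks have different characteristics.
\end{cor}

\begin{proof}
For the first statement, apply Lemma~\ref{lem:two} to irreducible factors of the two numerators. Both blocks have eigenvectors modulo $\p$. If the eigenvector of $F$ had a zero, then $\p$ would be determined by $[F]$, by Lemma~\ref{lem:support}(4). This contradicts Lemma~\ref{lem:support}(2) for a component in $F'$.

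Suppose that $\p'$ has the same characteristic $p$ and links a different pair. We may assume that this pair does not include $F'$. At most $n$ primes contain both $p$ and the numerator of $Y_F$. So $\p$ is determined by $\p'$ and $[F]$, and hence by $[\Omega\setminus F']$. Again this contradicts Lemma~\ref{lem:support}(2).
\end{proof}

\subsection{Eigenvectors that meet a fixed vertex}

A special block supplies about $s^2$ primes, although they are all determined by only $s$ branches. The next proposition shows that such a family cannot have all its eigenvectors pass through a fixed vertex, provided that the block is small.

\begin{prop}\label{prop:many}
Let $a$ be the root of a block of $T$, and let $r\ge65$. The following holds for all sufficiently small $\gamma>0$. Let $\pp=(\p_1,\ldots,\p_r)$ be $\gamma n$-generic primes of distinct characteristics, and suppose that for each $i$ some eigenvector of $T$ modulo $\p_i$ is nonzero at $a$. Then
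\[\delta(\pp)\ge\frac{\kappa r\gamma}{200}.\]
\end{prop}

\begin{proof}
Put $\lambda=\kappa\gamma/20$ and $N=2^{\lambda n}$. The characteristics are at least $N$. Suppose that $\delta(\pp)<r\lambda/10$.

Let $a$ be the root of $T_\omega$, and consider the first $2r$ of the branches $T_{\omega2},T_{\omega12},\ldots$ at $a$. By Lemma~\ref{lem:support}(4), the component $C_i$ of the $i$-th support that contains $a$ is either $T$ or one side of an edge. So it contains all but at most one of these branches, and at least $r$ of them lie in every $C_i$. We will show that each such branch $W$ satisfies
\begin{equation}\label{eq:gain}
\delta\big([W]\,\big|\,\pp\big)\le\kappa m(W)-\lambda.
\end{equation}
Summing over $r$ branches and using \eqref{eq:dimension} then gives $\delta(\pp)\ge r\lambda$, a contradiction.

\medskip

Let $y=(Y_W\bmod\p_i)_{i\le r}$. It is determined by $\pp$ and $[W]$. By \eqref{eq:erase}, it is also determined by $\pp$ and $[W^c]$. Hence
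\[\kappa=\delta([W],[W^c])\le\delta(\pp)+\delta([W])+\delta([W^c])-\delta(y|\pp),\]
which gives $\delta(y|\pp)\le\delta(\pp)$. So $y$ lies in the set $\mathcal A$ of all tuples $y'$ with $K(y'|\pp)\le\frac r{10}\log N$. This set has at most $N^{r/10}$ elements.

\medskip

Let $M$ be as in Proposition~\ref{prop:flat}. Split $W$, then its second part, and so on, $M$ times in all. Call the first parts $L_1,\ldots,L_M$ and the last second part $L_0$. By \eqref{eq:join},
\[Y_W=t(Y_{L_1})\iota\cdots t(Y_{L_M})\iota\,(Y_{L_0}).\]
We require $\gamma$ to be smaller than the masses of all these blocks, for each of the $2r$ branches. This condition depends only on $T$, $a$ and $r$.

By passing repeatedly to the heavier part, we find a block $X_j\subseteq L_j$ with $\gamma/12\le m(X_j)\le\gamma/6$. Modulo each $\p_i$, the value $Y_{L_j}$ is obtained from $Y_{X_j}$ by composing maps $x\mapsto x-1/Y_{B_2}$ and $x\mapsto Y_{B_1}-1/x$. These maps are defined modulo $\p_i$ by Lemma~\ref{lem:forcing}(3), since $W\subseteq C_i$. Their composition is an element $g_j\in G$ that can be computed from $\pp$ and $[L_j\setminus X_j]$.

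Let $\mathcal X_j$ be the set of functions $Y_U$ with $|U|=|X_j|$ and $K(Y_U)\le K(Y_{X_j})$. It can be enumerated from $\Oh(\log n)$ bits and contains $Y_{X_j}$. By (T2), it has $2^{\kappa|X_j|+o(n)}$ elements, a number between $2N$ and $N^4$. By \eqref{eq:inject}, their reductions form a separated set of the same size. For $j\ge1$, discard the at most $r$ elements $x$ for which $g_jx$ has an infinite coordinate. The function $Y_{X_j}$ is not among them.

By Corollary~\ref{cor:flat}, at most a proportion $3/N$ of the tuples $(x_0,\ldots,x_M)\in\prod_j\mathcal X_j$ satisfy
\[t(g_1x_1)\iota\cdots t(g_Mx_M)\iota\,(g_0x_0)\in\mathcal A.\]
The actual tuple $(Y_{X_0},\ldots,Y_{X_M})$ is one of them. Put $X=\bigcup_jX_j$. These tuples can be enumerated from $\pp$, $[W\setminus X]$ and $\Oh(\log n)$ bits. Therefore
\[\delta\big([X]\,\big|\,\pp,[W\setminus X]\big)\le\kappa m(X)-\lambda,\]
which implies \eqref{eq:gain}.
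\end{proof}

\subsection{Matching the branches}

Now let $T'$ be a second typical sequence on the same index set, with $P_{T'}=P_T$. Denote its space and measure by $\Omega'$ and $m'$. We use the notation $[E]$ for subsets of both spaces.

\begin{lem}\label{lem:transport}
Let $A$ be a side of a main edge of $T$. There is a Borel set $E\subseteq\Omega'$ with $[E]\sim[A]$ and $[E^c]\sim[A^c]$.
\end{lem}

\begin{proof}
Let the edge be $ab$. For a special block $B$ of $T'$, put $\gamma_B=\gamma_0m'(B)/(8s)$. Choose a $\gamma_Bn$-generic linking prime for each of at least $s(s-1)/4$ pairs of its first $s$ branches. We call these the primes of $B$. By Corollary~\ref{cor:linked}, they have distinct characteristics, and their joint dimension is at most $\kappa m'(B)=8s\kappa\gamma_B/\gamma_0$. By Lemma~\ref{lem:forcing}(1), each contains $P_{T'}=P_T$. Choose an eigenvector of $T$ modulo each of them.

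Suppose that none of these eigenvectors vanishes at both $a$ and $b$. Then $r=\lceil s(s-1)/8\rceil$ of them are nonzero at the same endpoint. If $m'(B)$ is small enough, Proposition~\ref{prop:many} gives $r/200\le8s/\gamma_0$, contrary to the choice of $s$. So one eigenvector vanishes at $a$ and $b$. By Lemma~\ref{lem:support}(4), its support consists of two branches at one vertex, and these lie on the same side of $ab$. We conclude that every sufficiently small special block of $T'$ has a prime that is determined by $[A]$ or by $[A^c]$.

\medskip

Let $E$ be the set of points of $\Omega'$ that lie in infinitely many special blocks with a prime determined by $[A]$. Define $\bar E$ in the same way for $A^c$. By (T4), $E\cup\bar E=\Omega'$. We claim that every region $D$ of $T'$ satisfies
\begin{equation}\label{eq:density}
\delta\big([D]\,\big|\,[A]\big)\le\kappa\,m'(D\setminus E).
\end{equation}
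By subadditivity, we may assume that $D$ is a block. Order the two parts of every block so that the heavier one comes last, breaking ties arbitrarily. This orders any two disjoint blocks. For a block $B\subseteq D$, let $D_{<B}$ be the part of $D$ that precedes $B$, and put
\[\mu(B)=\delta\big([B]\,\big|\,[A],[D_{<B}]\big).\]
By the chain rule, $\mu(B)=\mu(B_1)+\mu(B_2)$. Since $0\le\mu(B)\le\kappa m'(B)$, this defines a measure on $D$ with a density $\phi\le\kappa$ with respect to $m'$.

Let $B\subseteq D$ be a special block with a prime $\p$ that is determined by $[A]$, and let $F$ be one of the two branches linked by $\p$. Starting from $F$, pass to the last part repeatedly until a block $W$ with $\gamma_B/12\le m'(W)\le\gamma_B/6$ is reached. All of $F\setminus W$ precedes $W$, and $F$ is a carrier of $\p$. Lemma~\ref{lem:support}(1) therefore gives $\mu(W)=0$. So $\phi$ vanishes on a subset of $B$ of relative measure at least $\gamma_0/(96s)$.

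By the Lebesgue density theorem, almost every point of $\{\phi>0\}$ lies in only finitely many such blocks $B$. Thus $\phi=0$ almost everywhere on $D\cap E$, which proves \eqref{eq:density}.

\medskip

For $D=\Omega'$, the left side of \eqref{eq:density} is at least $\kappa-\kappa m(A)$. Hence $m'(E)\le m(A)$, and likewise $m'(\bar E)\le1-m(A)$. Since the two sets cover $\Omega'$, equality holds in both cases and $\bar E=E^c$. Letting $D$ approximate $E$ in \eqref{eq:density} shows that $[E]$ is determined by $[A]$. Their dimensions agree, so $[E]\sim[A]$. The same argument applies to the complements.
\end{proof}

\begin{prop}\label{prop:match}
The set $E$ in Lemma~\ref{lem:transport} is a side of a main edge of $T'$.
\end{prop}

\begin{proof}
It suffices to treat the side $A_1=T_{\omega2}$. Let $A_2=T_{\omega12}$, which is another branch at the same vertex, and let $E_1,E_2\subseteq\Omega'$ be the corresponding Borel sets. By (T3), a generic prime $\p$ links $A_1$ and $A_2$. It contains $P_T=P_{T'}$, and it is determined by $[A_1\cup A_2]\sim[E_1\cup E_2]$.

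Take an eigenvector of $T'$ modulo $\p$. By Lemma~\ref{lem:support}(2), its support lies in $E_1\cup E_2$, which has measure less than $1$. So the support consists of two branches $C_1,C_2$ at one vertex, and these are sides of main edges. Lemma~\ref{lem:transport}, with the roles of the trees reversed, provides sets $D_1,D_2\subseteq\Omega$ with $[D_i]\sim[C_i]$. By \eqref{eq:dimension}, they are disjoint and contained in $A_1\cup A_2$.

The trees $A_1,A_2,C_1,C_2$ are carriers of $\p$, so Lemma~\ref{lem:support}(3) attaches an irreducible polynomial in $\p$ to each. By Lemma~\ref{lem:two}, $f_{C_1}\ne f_{C_2}$. We may therefore number the two branches so that $f_{C_1}\ne f_{A_2}$. Then $\p$ is determined by $[D_1\cup A_2]$, and Lemma~\ref{lem:support}(2) gives $A_1\subseteq D_1$.

It follows that $D_2$ is disjoint from $A_1$. So $\p$ is also determined by $[A_1\cup D_2]$, which gives $A_2\subseteq D_2$. Hence $D_1=A_1$. Thus $[E_1]\sim[C_1]$, and $E_1=C_1$ by \eqref{eq:dimension}.
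\end{proof}

\subsection{Proof of the main theorems}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $T,T'$ be cospectral typical sequences. Distinct main edges induce distinct partitions up to null sets, since all blocks have positive mass. By Proposition~\ref{prop:match} and symmetry, the relation $\sim$ is therefore a bijection between the sides of main edges of $T$ and those of $T'$, and it respects complements. The joint dimension of finitely many sides is $\kappa$ times the measure of their union. So the bijection preserves the measures of finite unions, and hence of finite intersections.

By (T1), the edges of the $\eps$-skeleton are, for large $n$, the finitely many main edges whose sides both have measure greater than $\eps$. The vertices of the skeleton are the nonempty intersections obtained by choosing one side of each of these edges. They are regions, so they have positive measure, and their measures are the limiting weights. Two vertices are adjacent if and only if exactly one of the edges separates them. Hence the two skeletons are isomorphic for large $n$, with the same limiting weights.

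Now fix $\eta>0$. For all large $n$, any two cospectral trees in $\mathcal G_n(\eta)$ have isomorphic skeletons with weights differing by at most $\eta$. Otherwise, Lemma~\ref{lem:typical} would extract two typical sequences from the counterexamples. The theorem follows with $\mathcal G_n=\mathcal G_n(\eta_n)$, where $\eta_n\to0$ sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The first statement is part of Proposition~\ref{prop:entropy}.

For cospectral typical sequences, Lemma~\ref{lem:transport} gives $[\Omega']\sim[\Omega]$, so $\delta(Y_{T'}|Y_T)=0$. Fix $\eta'>0$. By the subsequence argument just used, we have $K(Y_{T'}|Y_T)=o(n)$ and $K(Y_{T'})=\kappa n+o(n)$, uniformly over cospectral trees $T,T'\in\mathcal G_n(\eta')$. A cospectral class within this set thus contains $2^{o(n)}$ values of $Y$. By \eqref{eq:coding}, each of them has probability at most $2^{-\kappa n+o(n)}$. Hence
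\[\max_u\Prob\big(\Rec_n\in\mathcal G_n(\eta'),\ P_{\Rec_n}=u\big)\le2^{-\kappa n+o(n)}.\]
At most $2^{(\kappa-\eta)n}$ polynomials have probability greater than $2^{-(\kappa-\eta)n}$. So $P_{\Rec_n}$ is one of them with probability at most $\eta'+o(1)$. Since $\eta'$ is arbitrary, the upper bound follows.

For the lower bound, record the positions and orders of the $L$-cells of $\Rec_n$, and the pair $(P_B,Q_B)$ of each cell in the Shannon code for its order. We know that $\Ent(P_{\Rec_k},Q_{\Rec_k})=\kappa k+o(k)$. As in the proof of Proposition~\ref{prop:entropy}, the record therefore has length at most $(\kappa+\eta/2)n$ with high probability if $L$ is large. Records of such length that have probability less than $2^{-(\kappa+\eta)n}$ carry total probability $o(1)$. Any two trees with the same record differ by Schwenk exchanges of their cells, which proves the lower bound.
\end{proof}

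\section{Other trees and finer scales}

Our results concern only the adjacency spectrum of recursive trees. Lemma~\ref{lem:forcing} holds for every tree, and it is natural to expect analogues of Theorem~\ref{thm:shape} for binary increasing trees and for uniform random trees. However, Section~\ref{sec:heights} depends on \eqref{eq:rootblock}, which writes $Y_T$ as a difference of two independent terms of very different sizes. This uses the large degree of the root, so a replacement would be needed in those models. We have not treated the Laplacian spectrum either.

\medskip

The proof gives no rate of convergence and no efficient reconstruction algorithm. A diagonal argument allows $\eps$ to tend to $0$ slowly, but Schwenk exchanges only suggest an obstruction at much smaller scales. It would be interesting to know whether the spectrum of $\Rec_n$ also determines the arrangement of the branches with $n^c$ vertices for every fixed $c>0$, and to have a good numerical value for $\kappa$.

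\end{document}
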